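\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Snet}{S_{\mathrm{net}}}
\newcommand{\Uref}{U^{\mathrm{ref}}}
\newcommand{\avg}[1]{\big\langle #1\big\rangle_D}

\title{A Midpoint Proof of the Cost and Queue Bounds for On-line Decentralized Charging of Plug-In Electric Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-in electric vehicles (PEVs) can be coordinated without forecasts by having each vehicle compare its energy deficit with a broadcast reference. Li, Cui, Negi, Franchetti and Ili\'c bounded the average cost of this rule by the day-ahead optimum plus $O(1/\beta)$, and its average energy queue by $O(\beta)$, where $\beta$ is the weight of the cost. We give a short proof of both bounds, with no loss in the constants. Each queue is replaced, for a whole day, by the midpoint of its initial and final values. The resulting sum is exactly a difference of squares, so no one-slot or multi-slot drift estimate is needed. As in the original analysis, the inputs are bounded, the daily demand is strictly feasible, and the reference has converged, with intermediate power allowed at the threshold. The cost bound also requires a nonnegative net base load. Two examples show that the original statement is false for negative net loads and for purely on-off charging. The same proof covers both cases with explicit correction terms.
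\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_1,V_2,V_3$}]
\item[$A_i(n)$] Energy used by PEV $i$ in slot $n$.
\item[$C_i$] Offset assigned to PEV $i$.
\item[$h_i$] Charging efficiency times slot length, $\eta_i\Delta t$.
\item[$I_d$] The $T$ slots of day $d$.
\item[$K_i$] Bound on the energy used or charged in one slot.
\item[$L(n)$] Total load, including charging.
\item[$P_i(n)$] Power drawn by PEV $i$.
\item[$Q_i(n)$] Shifted queue $U_i(n)+C_i$.
\item[$\Snet(n)$] Base load minus distributed generation.
\item[$U_i(n)$] Energy queue of PEV $i$ after slot $n$.
\item[$\Uref(n)$] Reference broadcast by the aggregator.
\item[$\beta$] Positive weight given to the cost.
\item[$\chi_i(n)$] One if PEV $i$ is plugged in, and zero otherwise.
\item[$\avg{x}$] Average $\frac1{DT}\sum_{n=1}^{DT}x(n)$ over $D$ days.
\end{IEEEdescription}

\section{Introduction}
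\label{sec:intro}

\IEEEPARstart{A}{large} fleet of plug-in electric vehicles (PEVs) can either raise the evening peak of a distribution system or fill its overnight valley, depending on when the vehicles charge. Decentralized protocols for valley filling are available when the demand is known in advance \cite{gan11,ma13}. Li, Cui, Negi, Franchetti and Ili\'c \cite{li11} proposed an on-line alternative, in which a vehicle charges when its energy deficit, or \emph{energy queue}, exceeds a threshold set by an aggregator. Their main result \cite[Theorem 3]{li11} says that the average squared load is within $O(1/\beta)$ of the day-ahead optimum, while the average queue is $O(\beta)$.

The contribution of this paper is a simpler proof of that result. We compare the rule with another schedule in each slot, and then replace the queue, for a whole day, by the \emph{midpoint} of its initial and final values $a$ and $b$. This single approximation costs at most half a day's movement of the queue. What remains is
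\begin{equation}
\frac{a+b}{2}\,(a-b)=\frac{a^2-b^2}{2},
\label{eq:squares}
\end{equation}
which telescopes over the days. The cost bound and the queue bound are two cases of the resulting inequality. The proof works directly from the threshold rule and invokes no result from \cite{li11} or elsewhere.

We assume bounded inputs and strictly feasible daily demand, as \cite{li11} does. Two further conditions are absent from the statement in \cite{li11}, although its proof needs them. First, the reference must have converged, which may require intermediate power for a vehicle exactly at the threshold. Second, the cost bound needs a nonnegative net base load. We show by example that the statement is false if either condition is dropped, and we prove corrected bounds that need neither.

The charging rule belongs to the max-weight family \cite{tassiulas92}, and the closest earlier analysis is Neely's sample-path comparison with a $T$-slot lookahead schedule \cite{neely10u}, \cite[Sec.~4.9]{neely10}. That method bounds the one-slot drift of a quadratic Lyapunov function, accumulates it over a frame, and freezes the queues at the start of the frame. The proof in \cite{li11} follows this route through five lemmas. The method is also used for renewable energy allocation in \cite{neely10e} and for adversarial networks in \cite{liang17}. A simplified convergence time analysis for i.i.d.\ inputs \cite{neely14} likewise starts from the one-slot drift. From this literature we take the comparison schedule, the idea of a weight held constant over a frame, and the telescoping squares. The correction for a full battery is adapted from \cite{li11}. The use of \eqref{eq:squares} is familiar from energy-conserving midpoint integrators \cite{gonzalez96}. Our new step is to apply it across a whole frame in place of the drift estimates, which to our knowledge has not been done before.

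Section \ref{sec:model} sets up the model and the benchmark. Section \ref{sec:charging} states the guarantees and compares the proofs. Section \ref{sec:cases} gives the two examples, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Assumptions and Modeling}
\label{sec:model}

We use the model of \cite{li11}. Every statement concerns an arbitrary fixed sample path.

\subsection{Energy Queue Model}

There are $N$ vehicles, and day $d$ consists of the slots $I_d=\{(d-1)T+1,\dots,dT\}$. Put $h_i=\eta_i\Delta t>0$. Starting from $U_i(0)\ge0$, the queues evolve by
\begin{equation}
U_i(n)=U_i(n-1)-h_iP_i(n)+A_i(n),
\label{eq:queue}
\end{equation}
where $0\le A_i(n)\le A_i^{\max}$. No upper limit is imposed on $U_i(n)$. The power is limited by the charger and by the room left in the battery:
\begin{equation}
0\le P_i(n)\le\bar P_i(n):=\min\Big\{\chi_i(n)P_i^{\max},\frac{U_i(n-1)}{h_i}\Big\}.
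\label{eq:box}
\end{equation}
Let $K_i=\max\{A_i^{\max},h_iP_i^{\max}\}$. Both $A_i(n)$ and $h_iP_i(n)$ lie in $[0,K_i]$, so a queue moves by at most $K_i$ per slot. The total load is
\[
L(n)=\Snet(n)+\sum_{i=1}^NP_i(n),
\]
where $|\Snet(n)|\le\Snet^{\max}$.

\subsection{Day-Ahead Benchmark}

A \emph{comparison schedule with surplus $\sigma\ge0$} is a family of powers $0\le P_i'(n)\le\chi_i(n)P_i^{\max}$ such that
\begin{equation}
\sum_{n\in I_d}\big(h_iP_i'(n)-A_i(n)\big)=\sigma T\quad\text{for all }i,d.
\label{eq:surplus}
\end{equation}
Its total load is denoted by $L'(n)$. The demand is \emph{strictly feasible} with margin $\varepsilon>0$ if some powers within these limits make the left side of \eqref{eq:surplus} at least $\varepsilon T$ for all $i$ and $d$. Scaling those powers down, separately for each vehicle and day, gives a comparison schedule with any surplus in $[0,\varepsilon]$.

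The benchmark for day $d$ is
\begin{equation}
\tilde f^\star(d)=\min\ \frac1T\sum_{n\in I_d}L'(n)^2,
\label{eq:benchmark}
\end{equation}
taken over comparison schedules with surplus zero. The minimum is attained by compactness. All these schedules have the same daily mean load, so a minimizer also minimizes the load variance. The day-ahead problem in \cite{li11} additionally keeps the queues of the comparison schedule from being overdrawn. This can only raise the minimum, so an upper bound in terms of \eqref{eq:benchmark} implies the same bound in terms of their benchmark.

\section{Decentralized Threshold Charging}
\label{sec:charging}

\subsection{Charging Rule}

Fix $\beta>0$ and real offsets $C_i$, and put $Q_i(n)=U_i(n)+C_i$. A schedule satisfying \eqref{eq:box} is a \emph{threshold schedule} with reference $\Uref(n)$ if
\begin{equation}
P_i(n)=\begin{cases}
0,&h_iQ_i(n-1)<\Uref(n),\\
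\bar P_i(n),&h_iQ_i(n-1)>\Uref(n).
\end{cases}
\label{eq:rule}
\end{equation}
In a tie, any power in $[0,\bar P_i(n)]$ is allowed. The schedule is \emph{converged} if, in every slot,
\begin{equation}
\Uref(n)=2\beta L(n).
\label{eq:converged}
\end{equation}
Algorithm 1 of \cite{li11} applies \eqref{eq:rule}, with zero power in a tie, and seeks \eqref{eq:converged} by bisection. The analysis there takes its output to be an exact maximizer of
\[
\sum_{i=1}^Nh_iQ_i(n-1)p_i-\beta\Big(\Snet(n)+\sum_{i=1}^Np_i\Big)^2
\]
over the box $0\le p_i\le\bar P_i(n)$. This function is concave, and its $i$th partial derivative at $p=P(n)$ is $h_iQ_i(n-1)-2\beta L(n)$. Hence \eqref{eq:rule} and \eqref{eq:converged} characterize its maximizers. Converged threshold schedules therefore exist, and they are precisely the schedules analyzed in \cite{li11}.

\subsection{Performance Guarantees}

Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and define
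\begin{gather*}
B_1=\sum_{i=1}^N(C_i+K_i)^+K_i,\qquad B_2=\varepsilon\sum_{i=1}^NK_i,\\
B_3=\sum_{i=1}^NK_i^2,\qquad F_0=\frac12\sum_{i=1}^NQ_i(0)^2,\\
\tilde f^{\max}=\Big(\Snet^{\max}+\sum_{i=1}^NP_i^{\max}\Big)^2.
\end{gather*}

\begin{theorem}
\label{thm:main}
Let the demand be strictly feasible with margin $\varepsilon>0$, and consider a converged threshold schedule. If $\Snet(n)\ge0$ for all $n$, then for every $D\ge1$,
\begin{equation}
\avg{L^2}\le\frac1D\sum_{d=1}^D\tilde f^\star(d)+\frac{B_1}{\beta}+\frac{B_3T}{2\beta}+\frac{F_0}{\beta DT}.
\label{eq:cost}
\end{equation}
Whatever the sign of $\Snet$, for every $D\ge1$,
\begin{IEEEeqnarray}{rCl}
\sum_{i=1}^N\avg{U_i}&\le&\frac{(B_2+B_3)T}{2\varepsilon}+\frac{B_1}{\varepsilon}+\frac{\beta\tilde f^{\max}}{\varepsilon}\nonumber\\
&&{}-\sum_{i=1}^NC_i+\frac{F_0}{\varepsilon DT}.
\label{eq:stability}
\end{IEEEeqnarray}
\end{theorem}
\begin{IEEEproof}
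See Appendix \ref{app:main}.
\end{IEEEproof}

Taking $\limsup_{D\to\infty}$ removes the terms containing $F_0$. This gives both bounds of \cite[Theorem 3]{li11}, which have $T+1$ where ours have $T$. Our $B_1$ equals theirs whenever all $C_i\ge-K_i$, and in particular for the positive offsets used there. Without the positive part, a sufficiently negative offset would make the right side of the asymptotic cost bound negative.

The next statement removes the convergence and sign conditions. It covers Algorithm 1 of \cite{li11} as printed, with on-off decisions and any stopping tolerance. It is in the spirit of the additive approximation results in \cite{neely10}.

\begin{theorem}
\label{thm:general}
Let the demand be strictly feasible with margin $\varepsilon>0$, and let $\Snet$ have any sign. For a threshold schedule with an arbitrary reference, put $\delta(n)=L(n)-\Uref(n)/(2\beta)$. Then \eqref{eq:cost} holds with $\avg{\delta^2+(\Snet^-)^2}$ added to its right side, and \eqref{eq:stability} holds with $(\beta/\varepsilon)\avg{\delta^2}$ added to its right side.
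\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:general}.
\end{IEEEproof}

\subsection{Discussions on the Proof}

\subsubsection{Why the Midpoint}
Suppose that a queue goes from $a$ to $b$ during a day and is frozen at $a$. The daily sum is then
\[
a(a-b)=\tfrac12(a^2-b^2)+\tfrac12(a-b)^2,
\]
and the true queue can move as far as $K_iT$ from the frozen value. Bounding these two errors separately gives $(T-\frac12)K_i^2$ per slot, about twice the constant required. The drift method reaches the required constant by squaring the queue update slot by slot before it freezes the weights. With the midpoint, the second-order remainder is zero and the queue stays within $K_iT/2$ of the frozen value all day. The constant then follows at once.

\subsubsection{Steps Removed}
The drift proof estimates a one-slot second-order remainder, sums it into a $T$-slot drift, and bounds the error from freezing the queues. For stability, it must also convert the frozen queues back to running queues, with a further error. Of these steps, only the freezing is left here. It is done once, and it serves for both bounds.

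\section{Case Study}
\label{sec:cases}

This section shows that neither condition removed in Theorem \ref{thm:general} can be dropped without a correction. Both examples have one vehicle, with $h=P^{\max}=A^{\max}=1$ and $C=U(0)=0$, so that $B_1=B_3=1$. The data repeat daily. The comparison schedules below are also feasible for the day-ahead problem of \cite{li11}.

\subsection{Negative Net Load}

Let $T=4$, with
\begin{gather*}
A=(1,0,0,0),\qquad\chi=(0,1,1,1),\\
\Snet=(0,-\tfrac12,-\tfrac12,-1).
\end{gather*}
The demand is strictly feasible with $\varepsilon=\frac12$. Consider a converged threshold schedule in slot $2$ or $3$. If $P(n)<\bar P(n)$, then \eqref{eq:rule} and \eqref{eq:converged} give
\[
0\le U(n-1)\le2\beta\big(P(n)-\tfrac12\big).
\]
Thus $P(n)\ge\min\{\frac12,U(n-1)\}$ in either case, and the queue is empty after slot $3$. The load in slot $4$ is then $-1$, and the next day again starts with an empty queue. The average cost is at least $\frac14$ for every $\beta$.

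Charging only in slot $4$ costs $\frac18$. The cost bound printed in \cite{li11} is therefore at most $\frac18+\frac7{2\beta}$, and it fails for $\beta>28$.

\subsection{On-Off Charging}

Let $T=3$, $A=(1,0,0)$, $\chi=(0,1,1)$ and $\Snet=0$. The demand is strictly feasible with $\varepsilon=\frac13$. Consider any schedule with $P(n)\in\{0,\bar P(n)\}$. Its queue remains an integer, so $P(n)\in\{0,1\}$ and
\[
\avg{L^2}=\avg{P}=\frac{D-U(3D)}{3D}.
\]
If $\limsup_D\avg{U}$ is finite, then $\liminf_DU(3D)/D=0$, and so $\limsup_D\avg{L^2}=\frac13$.

The comparison schedule $(0,\frac12,\frac12)$ costs $\frac16$, so the cost bound printed in \cite{li11} is at most $\frac16+\frac3\beta$. For $\beta>18$, no on-off schedule satisfies both of the printed bounds.

\section{Conclusion}
\label{sec:conclusion}

Freezing each energy queue at its daily midpoint gives the cost and stability bounds for converged threshold charging from one inequality, without drift estimates. The argument assumes bounded inputs, strictly feasible demand and, for the cost bound, a nonnegative net base load. Negative net loads and unconverged references are handled by the same argument, at the price of explicit correction terms.

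\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

A comparison schedule may ask for more energy than the battery can take under the on-line rule. We therefore truncate it to
\[
\hat P_i(n)=\min\{P_i'(n),\,U_i(n-1)/h_i\}\in[0,\bar P_i(n)],
\]
and write $\hat L(n)=\Snet(n)+\sum_i\hat P_i(n)$.

\begin{lemma}
\label{lem:main}
For a converged threshold schedule and any comparison schedule with surplus $\sigma\ge0$,
\begin{IEEEeqnarray}{rCl}
\beta\avg{L^2}+\sigma\sum_i\avg{Q_i}&\le&\beta\avg{\hat L^2}+B_1+\frac{F_0}{DT}\nonumber\\
&&{}+\frac T2\sum_iK_i(K_i+\sigma).
\label{eq:master}
\end{IEEEeqnarray}
\end{lemma}

\begin{IEEEproof}
Fix a slot $n$, and omit the argument $n$. The rule \eqref{eq:rule} gives $(\Uref-h_iQ_i(n-1))(P_i-\hat P_i)\le0$. By convexity of the square and \eqref{eq:converged},
\begin{IEEEeqnarray}{rCl}
\beta(L^2-\hat L^2)&\le&\Uref(L-\hat L)\nonumber\\
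&\le&\sum_iQ_i(n-1)h_i(P_i-\hat P_i)\nonumber\\
&\le&\sum_iQ_i(n-1)h_i(P_i-P_i')+B_1.
\label{eq:slot}
\end{IEEEeqnarray}
The last step holds because $0\le h_i(P_i'-\hat P_i)\le K_i$, and this quantity is nonzero only if $U_i(n-1)<K_i$, that is, only if $Q_i(n-1)<C_i+K_i$.

Now fix a vehicle $i$ and a day $d$, and put
\[
a=Q_i((d-1)T),\qquad b=Q_i(dT),\qquad m=\frac{a+b}2.
\]
The queue moves by at most $K_i$ per slot, so for $(d-1)T\le n\le dT$,
\[
|Q_i(n)-m|\le\frac{|Q_i(n)-a|+|Q_i(n)-b|}{2}\le\frac{K_iT}2.
\]
Replacing the queue by $m$, and using $h_i|P_i-P_i'|\le K_i$, we get
\begin{IEEEeqnarray}{rCl}
\IEEEeqnarraymulticol{3}{l}{\sum_{n\in I_d}\big[Q_i(n-1)h_i(P_i-P_i')+\sigma Q_i(n)\big]}\nonumber\\
\quad&\le&m\sum_{n\in I_d}\big[h_i(P_i-P_i')+\sigma\big]+\tfrac12K_i(K_i+\sigma)T^2\nonumber\\
&=&\tfrac12(a^2-b^2)+\tfrac12K_i(K_i+\sigma)T^2.
\label{eq:day}
\end{IEEEeqnarray}
Indeed, the sum multiplying $m$ equals $\sum_{n\in I_d}(h_iP_i-A_i)$ by \eqref{eq:surplus}, and this is $a-b$ by \eqref{eq:queue}.

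Add $\sigma\sum_iQ_i(n)$ to both sides of \eqref{eq:slot}, sum over $n\le DT$, and apply \eqref{eq:day} to each vehicle and day. The squares telescope to at most $F_0$. Dividing by $DT$ gives \eqref{eq:master}.
\end{IEEEproof}

\subsection{Cost Optimality}

Take $\sigma=0$, and let $P'$ attain \eqref{eq:benchmark} on every day. Since $0\le\Snet\le\hat L\le L'$, we have $\avg{\hat L^2}\le\frac1D\sum_{d=1}^D\tilde f^\star(d)$. Dividing \eqref{eq:master} by $\beta$ gives \eqref{eq:cost}.

\subsection{Stability}

Take any comparison schedule with surplus $\sigma=\varepsilon$. In \eqref{eq:master}, use $L^2\ge0$, $\hat L^2\le\tilde f^{\max}$ and $\sum_iK_i(K_i+\varepsilon)=B_2+B_3$. Dividing by $\varepsilon$ and subtracting $\sum_iC_i$ gives \eqref{eq:stability}.\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:general}}
\label{app:general}

\begin{IEEEproof}
Convergence was used only in the first line of \eqref{eq:slot}. With $\ell=\Uref/(2\beta)$, the identity
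\[
L^2-\hat L^2=2\ell(L-\hat L)+(L-\ell)^2-(\hat L-\ell)^2
\]
shows that this line holds for any reference once $\beta\delta^2$ is added to its right side. Hence \eqref{eq:master} holds with $\beta\avg{\delta^2}$ added.

The sign of $\Snet$ was used only to obtain $\hat L^2\le(L')^2$. In general $\Snet\le\hat L\le L'$. Thus $\hat L^2\le(L')^2$ if $\hat L\ge0$, and $\hat L^2\le(\Snet^-)^2$ otherwise. In both cases $\hat L^2\le(L')^2+(\Snet^-)^2$. The choices $\sigma=0$ and $\sigma=\varepsilon$ now give the two claims, as in Appendix \ref{app:main}.
\end{IEEEproof}

\begin{thebibliography}{10}

\bibitem{gan11}
L.~Gan, U.~Topcu, and S.~Low, ``Optimal decentralized protocol for electric vehicle charging,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2011.

\bibitem{ma13}
Z.~Ma, D.~S. Callaway, and I.~A. Hiskens, ``Decentralized charging control of large populations of plug-in electric vehicles,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~21, no.~1, pp. 67--78, 2013.

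\bibitem{li11}
Q.~Li, T.~Cui, R.~Negi, F.~Franchetti, and M.~D. Ili\'c, ``On-line decentralized charging of plug-in electric vehicles in power systems,'' arXiv:1106.5063, 2011.

\bibitem{tassiulas92}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, pp. 1936--1948, 1992.

\bibitem{neely10u}
M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' arXiv:1001.0960, 2010.

\bibitem{neely10}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{neely10e}
M.~J. Neely, A.~Saber Tehrani, and A.~G. Dimakis, ``Efficient algorithms for renewable energy allocation to delay tolerant consumers,'' arXiv:1006.4649, 2010.

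\bibitem{liang17}
Q.~Liang and E.~Modiano, ``Network utility maximization in adversarial environments,'' arXiv:1712.08672, 2017.

\bibitem{neely14}
M.~J. Neely, ``A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs,'' arXiv:1412.0791, 2014.

\bibitem{gonzalez96}
O.~Gonzalez, ``Time integration and discrete Hamiltonian systems,'' \emph{J. Nonlinear Sci.}, vol.~6, pp. 449--467, 1996.

\end{thebibliography}

\end{document}
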